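\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title[Overdetermination control beyond small data]{Control of the Kawahara equation with overdetermination condition on the half-line: Beyond small data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Kawahara equation on the right half-line with a source $f_0(t)g(t,x)$. The control $f_0$ must enforce the condition $\int u(t,x)\omega(x)\,dx=\varphi(t)$ on $[0,T]$. The weight $\omega\in H^5$ vanishes at the origin with its first two derivatives, and $\int g\omega\,dx$ never vanishes. This problem was known to be solvable for small data or in short time. We prove that it is uniquely solvable for every $T$ and for initial data, boundary data and targets of any size when $g(t,\cdot)$ is a multiple of $\omega$. For general $g$ we give a sufficient condition in terms of a number $K$ that measures the deviation from this case. For zero boundary data and target the condition is an explicit bound on $\|u_0\|_{L^2}$. Over the class of all profiles with deviation at most $K$, this bound is optimal up to a constant factor, and it is asymptotically exact as $K\to0$. Finally, for an open set of time-independent profiles, zero boundary data and constant target, all initial states in an open cone blow up at a time of order $\log(1+1/\|u_0\|_{L^2})$, which is the smallest possible order.
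\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model under consideration}
The Kawahara equation \cite{Ha,Ka} describes long capillary-gravity waves when the Bond number is close to $1/3$, so that fifth order dispersion cannot be neglected. Fix $\alpha,\beta\in\R$ and $T>0$, and write
$$L=\alpha\partial_x+\beta\partial_x^3-\partial_x^5,\qquad Q_T^+=(0,T)\times\R^+.$$
We consider real solutions of
\begin{equation}\label{sys}
\begin{cases}
u_t+Lu+uu_x=f(t,x)&\text{in }Q_T^+,\\
u(t,0)=\mu(t),\quad u_x(t,0)=\nu(t)&\text{on }(0,T),\\
u(0,x)=u_0(x)&\text{in }\R^+.
\end{cases}
\end{equation}
Throughout, $\ip vw=\int_{\R^+}vw\,dx$, and $\|\cdot\|$ is the norm of $L^2(\R^+)$.

\subsection{Framework of the problems}
Fix a nonzero weight $\omega$ in
$$\J=\{\zeta\in H^5(\R^+):\ \zeta(0)=\zeta'(0)=\zeta''(0)=0\}.$$
We call a profile $g$ \emph{admissible} if $g\in C([0,T];L^2(\R^+))$ and $g_1(t):=\ip{g(t)}\omega\ne0$ for all $t\in[0,T]$. By \emph{data} we always mean
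\begin{equation}\label{data}
u_0\in L^2(\R^+),\quad \mu\in H^{\frac25}(0,T),\quad \nu\in H^{\frac15}(0,T),\quad \varphi\in W^{1,1}(0,T),\quad \varphi(0)=\ip{u_0}\omega .
\end{equation}
Let $0<T'\le T$. A \emph{solution of the control problem} on $[0,T']$ is a pair $(u,f_0)\in Z_{T'}\times L^1(0,T')$ such that $u$ solves \eqref{sys} on $[0,T']$ with $f=f_0(t)g(t,x)$, and
\begin{equation}\label{over}
\int_{\R^+}u(t,x)\omega(x)\,dx=\varphi(t),\qquad t\in[0,T'].
\end{equation}
The space $Z_{T'}\subset C([0,T'];L^2(\R^+))$ is of Bourgain type and is defined in Section \ref{S2}.

Capistrano-Filho, de Sousa and Gallego \cite[Theorem 1.1]{CSG} proved the following. If $g$ is admissible, $p\in[2,\infty]$ and $\mu,\nu,\varphi'\in L^p(0,T)$, then there is a unique control $f_0\in L^p(0,T)$, provided that
\begin{equation}\label{old}
\|u_0\|+\|\mu\|_{H^{2/5}}+\|\nu\|_{H^{1/5}}+\|\varphi'\|_{L^2}
\end{equation}
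is sufficiently small. For larger data they solved the problem on a short interval \cite[Theorem 1.2]{CSG}, whose length they did not expect to be optimal. This leaves three questions.

\medskip
\noindent\textbf{Problem $\mathcal A$:} Are there profiles for which the control problem is solvable for all data?

\medskip
\noindent\textbf{Problem $\mathcal B$:} Is smallness needed in general and, if so, how small must the data be?

\medskip
\noindent\textbf{Problem $\mathcal C$:} What is the optimal time of solvability in terms of the size of $u_0$?

\subsection{Main results}
Let $\Pi$ be the orthogonal projection of $L^2(\R^+)$ onto $\omega^\perp$. For admissible $g$ put
$$\kappa(t)=\frac{\|\Pi g(t)\|}{|g_1(t)|},\qquad K(g)=\int_0^T\kappa(t)\,dt .$$
Thus $\|\omega\|\kappa(t)$ is the tangent of the angle between the lines spanned by $g(t)$ and $\omega$. Define also
\begin{equation}\label{gamma}
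\ell=\|L\omega\|,\qquad m=\|\omega'\|_{L^\infty},\qquad \gamma(K)=\frac{2\ell}{m\,(e^{\ell K}-1)},\qquad \gamma(0)=+\infty .
\end{equation}
Both $\ell$ and $m$ are positive (Lemma \ref{Lh}). The boundary data and the target are measured by
$$c_*=\|\mu\|_{H^{2/5}(0,T)}+\|\nu\|_{H^{1/5}(0,T)}+\|\varphi'\|_{L^1(0,T)},\qquad c=c_*+|\varphi(0)|.$$
Our first result answers Problem $\mathcal A$.

\begin{theorem}\label{main1}
Let $T>0$ and $\omega\in\J\setminus\{0\}$. There is $C_0=C_0(T,\alpha,\beta,\omega)$ with the following property. If $g$ is admissible and the data \eqref{data} satisfy
\begin{equation}\label{cond}
D:=e^{C_0c}\Bigl(\|u_0\|+C_0\bigl(1+\max_{[0,T]}\kappa\bigr)c\Bigr)<\gamma(K(g)),
\end{equation}
then the control problem has a unique solution $(u,f_0)$ on $[0,T]$. If moreover $\mu,\nu,\varphi'\in L^p(0,T)$ for some $p\in[1,\infty]$, then $f_0\in L^p(0,T)$.

In particular, if $g(t)$ is a multiple of $\omega$ for every $t$, these conclusions hold for all data, of any size, and $\max_{[0,T]}\|u(t)\|\le D$.
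\end{theorem}

For fixed $g$ we have $\gamma(K(g))>0$, and $D$ tends to zero with the quantity \eqref{old}. So Theorem \ref{main1} contains the small data statement of \cite{CSG}, in the class $Z_T$, and extends it to $1\le p<2$. Uniqueness holds in the whole of $Z_T\times L^1(0,T)$.

When $\mu=\nu=\varphi=0$, condition \eqref{cond} reads $\|u_0\|<\gamma(K(g))$. For $K>0$, let $\gamma^*(K)$ be the best radius in such a statement. That is, $\gamma^*(K)$ is the supremum of those $r$ for which the control problem with $\mu=\nu=\varphi=0$ is solvable on $[0,T]$ for every admissible $g$ with $K(g)\le K$ and every $u_0\in\omega^\perp$ with $\|u_0\|<r$. The answer to Problem $\mathcal B$ is as follows.

\begin{theorem}\label{main2}
For every $\omega\in\J\setminus\{0\}$ there is $C_1=C_1(\alpha,\beta,\omega)$ such that, for all $T>0$ and $K>0$,
$$\gamma(K)\le\gamma^*(K)\le\min\Bigl\{\frac{2}{mK},\ C_1\gamma(K)\Bigr\}.$$
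In particular, $\gamma^*(K)$ is finite for every $K>0$, and $\gamma^*(K)/\gamma(K)\to1$ as $K\to0$.
\end{theorem}

Theorem \ref{main2} concerns the worst profile with $K(g)\le K$, and the profiles in its proof depend on time. The next result answers Problem $\mathcal C$. It also shows that solvability fails for time-independent profiles, in a way that is stable under perturbation.

\begin{theorem}\label{main3}
Let $T>0$ and $\omega\in\J\setminus\{0\}$.
\begin{itemize}
\item[(i)] For each $M>0$ there is $c_0=c_0(T,\alpha,\beta,\omega,M)>0$ with the following property. If $g$ is admissible, $\|g(t)\|\le M|g_1(t)|$ on $[0,T]$, and the data satisfy $c_*\le M$, then the control problem has a unique solution on $[0,T_0]$, where
$$T_0=\min\Bigl\{T,\ c_0\log\Bigl(1+\frac1{\|u_0\|+c_*}\Bigr)\Bigr\}.$$
\item[(ii)] There are a function $h\in C_c^\infty(\R^+)\cap\omega^\perp$ with $\|h\|=1$, constants $\theta\in(0,1)$ and $C_2>0$, and a nonempty open set $\mathcal G\subset H^5(\R^+)\cap H^2_0(\R^+)$ of time-independent admissible profiles, all independent of $T$, with the following property. For each $g\in\mathcal G$ there is $C_3=C_3(T,\alpha,\beta,\omega,g)$ such that, if the data satisfy
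$$\|u_0-a_0h\|\le\theta a_0\quad\text{for some }a_0>C_3(c_*+c_*^2),$$
then the control problem can have a solution on $[0,T']$ only when
$$T'<C_2\log(1+1/a_0).$$
\end{itemize}
\end{theorem}

Thus, for bounded $c_*$ and large $u_0$, the optimal guaranteed time has order $\|u_0\|^{-1}$. The scaling argument of \cite{CSG} gives the order $\|u_0\|^{-10}$. When $c_*=0$, part (ii) applies to every $a_0>0$. Hence for $g\in\mathcal G$ the smallness constant for \eqref{old} must decay exponentially as $T\to\infty$. By Lemma \ref{Lred}, failure of solvability always means that $\|u(t)\|$ becomes unbounded.

As a consequence, the final ``mass'' considered in \cite[Corollary 1.3]{CSG} can be reached with any admissible profile and without smallness.

\begin{corollary}\label{cor}
Let $T>0$, $\omega\in\J\setminus\{0\}$, let $g$ be admissible, and let $\mu=\nu=0$. For all $u_0,u_T\in L^2(\R^+)$ there is $f_0\in L^\infty(0,T)$ such that the solution of \eqref{sys} with $f=f_0g$ satisfies $\ip{u(T)}\omega=\ip{u_T}\omega$.
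\end{corollary}

\subsection{Historical background}
Integral overdetermination is classical in inverse problems \cite{POV}. Faminskii used it for the control of the KdV equation on bounded and unbounded intervals \cite{F1,F2}. The Kawahara equation was treated on a bounded interval by Capistrano-Filho and de Sousa \cite{CS} and by Martynov \cite{Ma}, and on unbounded intervals in \cite{CSG}. Later work of Faminskii and of Balashov and Faminskii covers general odd order equations and systems, several integral conditions, and, for the generalized KdV equation, nonlinearities of arbitrary growth \cite{F3,BF1,BF2}. The nonlinear results in these papers assume small data or a short time interval. We know of no earlier result for the KdV or Kawahara equation that removes this alternative or shows it to be necessary.

Two related ideas have appeared for dissipative equations. Taking the source profile equal to the weight is a known device in parabolic inverse problems; see Eden and Kalantarov \cite{EK}, who prove stability or global nonexistence according to the sign of a power nonlinearity. Recently, Sobirov and Norkulova \cite{SN} gave an explicit blow-up solution of an inverse source problem for a generalized time-fractional Kuramoto--Sivashinsky equation. For that equation it shows that $g_1\ne0$ does not imply global solvability. Theorems \ref{main2} and \ref{main3} hold for every weight and give matching upper and lower bounds.

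The direct problem on the half-line was studied by Sangare and Faminskii \cite{SF} in weighted spaces, and by Cavalcante and Kwak \cite{CK} in Bourgain spaces. We need a version with general $\alpha,\beta$ and sources in $L^1(0,T;L^2)$, so we include a proof. It follows the methods of \cite{Bo,KPV,Tao1,BSZ,CoK,CK}, and we claim no novelty for it.

\subsection{Heuristic and outline of the article}
As in \cite{F2,CSG}, differentiating \eqref{over} expresses $f_0$ as a quadratic function of the state. The work done by the control is therefore cubic in $u$. However, \eqref{over} already prescribes the component of $u$ along $\omega$, and only $\Pi g$ acts on the other component. For zero boundary data and target this leads to
$$\frac d{dt}\|u\|\le\kappa(t)\Bigl(\ell\|u\|+\frac m2\|u\|^2\Bigr),$$
and $\gamma(K)$ is the blow-up threshold of the corresponding Riccati equation. Conversely, if $g$ is almost orthogonal to $\omega$, then the control is large and dominates the free dynamics. The inequality can then be nearly saturated: in the direction of $L\omega$ while $u$ is small, and by functions concentrated near a maximum of $|\omega'|$ once $u$ is large.

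Section \ref{S2} treats the direct problem locally in time. Section \ref{S3} contains the energy inequality, the reduction of the control problem, and the construction of singular solutions. The main results are proved in Section \ref{S4}, and Section \ref{S5} discusses their scope.

\section{Preliminaries}\label{S2}
In this section constants depend only on $\alpha$, $\beta$ and $T$.

\subsection{Fourier restriction spaces}
Let $P(\xi)=\xi^5+\beta\xi^3-\alpha\xi$, so that on the whole line $e^{-tL}$ is the Fourier multiplier $e^{itP(\xi)}$. Write $\langle y\rangle=(1+y^2)^{1/2}$ and let $\widetilde w$ be the space-time Fourier transform of $w$. The space $X^b$ has the norm
$$\|w\|_{X^b}=\|\langle\tau-P(\xi)\rangle^b\widetilde w\|_{L^2(\R^2)}=\|e^{tL}w(t)\|_{H^b_tL^2_x}.$$
We use two standard facts; see \cite[Section 2.6]{Tao2} for (F2).
\begin{itemize}
\item[(F1)] For $0\le b<\frac12$, multiplication by the indicator of a time interval $I$ is bounded on $H^b(\R)$, and hence on $X^b$, uniformly in $I$.
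\item[(F2)] $X^{5/8}$ embeds in $C_b(\R;L^2(\R))$. For a fixed $\chi\in C_c^\infty(\R)$ with $\chi=1$ on $[0,T]$,
$$\Bigl\|\chi(t)\Bigl(e^{-tL}w_0+\int_0^te^{-(t-s)L}F(s)\,ds\Bigr)\Bigr\|_{X^{5/8}}\le C\bigl(\|w_0\|_{L^2(\R)}+\|F\|_{X^{-3/8}}\bigr).$$
\end{itemize}
Since $H^{2/5}(\R)\subset L^{10}(\R)$, we have $\|1_Iw\|_{X^0}\le C|I|^{2/5}\|w\|_{X^{2/5}}$. Interpolating with (F1) gives
\begin{equation}\label{small}
\|1_Iw\|_{X^{3/8}}\le C|I|^{1/40}\|w\|_{X^{2/5}}.
\end{equation}

Our solution space is
$$Z_T=C([0,T];L^2(\R^+))\cap X^{2/5}\big|_{Q_T^+},$$
with the sum of the supremum norm and the restriction norm. It differs from the space of \cite{CSG} in that it is built on the full symbol $P$ and carries no additional low frequency or trace norms. To record local smoothing, put
$$N_R(u)^2=\frac1R\int_0^T\|u(t)\|^2_{H^2(0,R)}\,dt,\qquad R\ge1.$$
Let $\widetilde Z_T$ be the space of $u\in Z_T$ such that $N_R(u)$ is bounded and tends to $0$ as $R\to\infty$. It is a Banach space with the norm $\|u\|_{Z_T}+\sup_RN_R(u)$.

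\begin{proposition}\label{Pest}
For Schwartz functions $v,w$ on $\R^2$,
\begin{align}
\sup_x\|\partial_x^jw(\cdot,x)\|_{H^{(2-j)/5}(\R)}&\le C\|w\|_{X^{5/8}},\qquad j=0,1,2,\label{trace}\\
\|\partial_x(vw)\|_{X^{-3/8}}&\le C\|v\|_{X^{3/8}}\|w\|_{X^{3/8}}.\label{bil}
\end{align}
\end{proposition}

\begin{proof}
We have
$$\langle\tau\rangle^{2(2-j)/5}\xi^{2j}\le\langle\tau\rangle^{4/5}+\xi^4\le C\bigl(\langle\tau-P(\xi)\rangle^{4/5}+|P'(\xi)|\bigr).$$
By the Cauchy--Schwarz inequality in $\xi$, \eqref{trace} follows if
$$\int\langle\tau-P(\xi)\rangle^{-9/20}d\xi\qquad\text{and}\qquad\int|P'(\xi)|\langle\tau-P(\xi)\rangle^{-5/4}d\xi$$
are bounded uniformly in $\tau$. For the second integral, change variables on the intervals where $P$ is monotone. For the first, use $|\tau-P(\xi)|\ge\min_k|\xi-\operatorname{Re}\eta_k|^5$, where $\eta_1,\dots,\eta_5$ are the roots of $P-\tau$.

We turn to \eqref{bil}. By duality, and since $P$ is odd, it suffices to bound
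\begin{equation}\label{tri}
\int_{\sum\tau_i=\sum\xi_i=0}|\xi_3|\prod_{i=1}^3\langle\tau_i-P(\xi_i)\rangle^{-3/8}F_i(\tau_i,\xi_i)
\end{equation}
for nonnegative $F_i$ of norm one in $L^2(\R^2)$. Split the domain into the pieces
$$|\xi_i|\ge|\xi_k|\ge|\xi_j|,\qquad N\le\langle\xi_i\rangle<2N,\qquad M_n\le\langle\tau_n-P(\xi_n)\rangle<2M_n\quad(n=1,2,3),$$
where $\{i,j,k\}=\{1,2,3\}$ and $N,M_n\ge1$ are dyadic. Let $I$ be the integral of $F_1F_2F_3$ over one piece. By the Cauchy--Schwarz inequality, for each $n$, $I^2$ is at most the supremum of the measures of the sections of the piece on which $(\tau_n,\xi_n)$ is fixed. This gives at once
\begin{equation}\label{I1}
I^2\le CN\min_nM_n .
\end{equation}

Now fix $(\tau_k,\xi_k)$, so that $\xi_j=-\xi_k-\xi_i$. For given $\xi_i$, the variable $\tau_i$ lies in a set of measure at most $C\min(M_i,M_j)$. This set is empty unless
$$|\tau_k+P(\xi_i)+P(\xi_j)|\le C\max(M_i,M_j).$$
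The frequency restrictions confine $\xi_i$ to a bounded number of intervals, on which $|\xi_j|\le|\xi_i|/2$. If $N\ge N_0(\beta)$, the derivative $P'(\xi_i)-P'(\xi_j)$ of the expression inside the absolute value is at least $N^4/C$ on these intervals. Hence $I^2\le CN^{-4}M_iM_j$.

Taking the geometric mean of this bound and \eqref{I1}, with weights $\frac23$ and $\frac13$, we obtain
$$I\le CN^{-7/6}(M_1M_2M_3)^{1/3}.$$
For $N<N_0$ the same estimate follows from \eqref{I1} alone. Therefore \eqref{tri} is at most $C\sum N^{-1/6}(M_1M_2M_3)^{-1/24}<\infty$.
\end{proof}

\subsection{Well-posedness results}
For $v\in H^5(\R^+)$ and $\zeta\in\J$, integration by parts gives
\begin{equation}\label{green}
\ip{Lv}\zeta+\ip v{L\zeta}=v(0)\zeta''''(0)-v'(0)\zeta'''(0).
\end{equation}
Suppose also that $v(0)=v'(0)=0$, and that $\rho$ is smooth, equal to $1$ near $0$ and constant for large $x$. Then
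\begin{equation}\label{kato}
2\ip{Lv}{\rho v}=v''(0)^2+\int_{\R^+}\bigl(5\rho'(v'')^2+(3\beta\rho'-5\rho''')(v')^2-(L\rho)v^2\bigr)dx.
\end{equation}

Consider the linear problem
\begin{equation}\label{lin}
u_t+Lu=f+G_x,\qquad u(t,0)=\mu,\quad u_x(t,0)=\nu,\qquad u(0)=u_0,
\end{equation}
with $u_0,\mu,\nu$ as in \eqref{data}, $f\in L^1(0,T;L^2(\R^+))$ and $G\in L^1(Q_T^+)$. In view of \eqref{green}, we call $u\in C([0,T];L^2(\R^+))$ a \emph{solution} if, for all $\zeta\in\J$ and $t\in[0,T]$,
\begin{equation}\label{weak}
\ip{u(t)}\zeta=\ip{u_0}\zeta+\int_0^t\bigl(\ip u{L\zeta}+\zeta'''(0)\nu-\zeta''''(0)\mu+\ip f\zeta-\ip G{\zeta'}\bigr)ds.
\end{equation}
A \emph{solution of \eqref{sys}} is a function $u\in Z_T$ that satisfies \eqref{weak} with $G=-u^2/2$. The same definitions apply on shorter time intervals.

\begin{proposition}\label{Plin}
Problem \eqref{lin} has at most one solution. For $G=0$ it has a solution $S(u_0,\mu,\nu,f)\in\widetilde Z_T$, and
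\begin{align}
\|S(u_0,\mu,\nu,f)\|_{\widetilde Z_T}&\le C\bigl(\|u_0\|+\|\mu\|_{H^{2/5}}+\|\nu\|_{H^{1/5}}+\|f\|_{L^1L^2}\bigr),\label{lin1}\\
\|S(0,\mu,\nu,0)\|_{L^2(0,T;H^2(\R^+))}&\le C\bigl(\|\mu\|_{H^{2/5}}+\|\nu\|_{H^{1/5}}\bigr),\label{lin2}\\
\|S(0,0,0,F)\|_{\widetilde Z_T}&\le C\|F\|_{X^{-3/8}},\qquad F\in\mathcal S(\R^2).\label{lin3}
\end{align}
\end{proposition}

\begin{proof}
\textbf{Step 1.} \emph{Uniqueness.} Let $v$ be a solution with zero data and source, and let $v^\varepsilon$ be its mollification in time. At interior times, $Lv^\varepsilon=-v^\varepsilon_t\in L^2(\R^+)$. Since $1+L:H^5(\R)\to L^2(\R)$ is invertible, $v^\varepsilon(t)$ differs from an $H^5$ function by a square integrable solution of $(1+L)y=0$ on $\R^+$. Such a $y$ is a decaying exponential polynomial, so $v^\varepsilon(t)\in H^5(\R^+)$.

Comparing \eqref{weak} with \eqref{green} gives $v^\varepsilon(t,0)=v^\varepsilon_x(t,0)=0$. By \eqref{kato} with $\rho=1$, the norm $\|v^\varepsilon(t)\|$ is nonincreasing. Hence so is $\|v(t)\|$, and $v=0$.

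\smallskip
\textbf{Step 2.} \emph{Boundary data.} By density we may assume $\mu,\nu\in C_c^\infty(0,T)$. Let $\widehat\mu,\widehat\nu$ be their Laplace transforms. Fix a large $\lambda_0>0$. By the implicit function theorem, for $\operatorname{Re}\lambda\ge\lambda_0$ the equation $r^5-\beta r^3-\alpha r=\lambda$ has two analytic roots
$$r_\pm(\lambda)=e^{\pm4\pi i/5}\lambda^{1/5}\bigl(1+O(|\lambda|^{-2/5})\bigr).$$
Since $|\arg\lambda^{1/5}|\le\pi/10$, they satisfy
$$\operatorname{Re}r_\pm\le-\tfrac12|\lambda|^{1/5},\qquad|r_\pm|\le2|\lambda|^{1/5},\qquad|r_+-r_-|\ge|\lambda|^{1/5}.$$
Define $A_\pm(\lambda)$ by $A_++A_-=\widehat\mu$ and $r_+A_++r_-A_-=\widehat\nu$. With $\lambda=\lambda_0+i\tau$, set
$$z(t,x)=\frac1{2\pi}\int_\R e^{\lambda t}\bigl(A_+e^{r_+x}+A_-e^{r_-x}\bigr)d\tau .$$
This function is real and smooth, decays exponentially in $x$, solves $z_t+Lz=0$, and has boundary values $\mu,\nu$. Moving the contour to the right shows that $z=0$ for $t\le0$. The function $A(\tau)=|A_+|+|A_-|$ satisfies
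$$H^2:=\int|\lambda|^{4/5}A(\tau)^2d\tau\le C\bigl(\|\mu\|_{H^{2/5}}^2+\|\nu\|_{H^{1/5}}^2\bigr).$$

By Plancherel's theorem in $t$, the squared norm of $e^{-\lambda_0t}z$ in $L^2_tH^2_x\cap H^{2/5}_tL^2_x$ on $\R\times\R^+$ is at most $C\int|\lambda|^{3/5}A^2d\tau\le CH^2$. Extend $\chi z$ to $x<0$ by a reflection that is bounded on $L^2$ and on $H^2$. Since $\langle\tau-P(\xi)\rangle^{2/5}\le C(\langle\tau\rangle^{2/5}+\langle\xi\rangle^2)$, the extension has norm at most $CH$ in $X^{2/5}$. Finally, for $t\in[0,T]$,
$$\|z(t)\|^2\le C\iint\frac{A(\tau)A(\tau')}{|\tau|^{1/5}+|\tau'|^{1/5}}\,d\tau\,d\tau'\le CH^2,$$
by the substitutions $\tau=\pm s^5$, $\tau'=\pm(s')^5$ and Hilbert's inequality. This proves \eqref{lin2}, and \eqref{lin1} when $u_0=0$ and $f=0$.

\smallskip
\textbf{Step 3.} \emph{Initial data and source.} By density we may assume $u_0\in C_c^\infty(\R^+)$ and $f\in C_c^\infty(Q_T^+)$, both extended by zero. Put
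$$w(t)=\chi(t)e^{-tL}u_0+\int_0^T1_{\{t>s\}}\,\chi(t)e^{-tL}e^{sL}f(s)\,ds .$$
By (F1), (F2), \eqref{trace} and Minkowski's inequality,
$$\|w\|_{L^\infty_tL^2_x}+\|w\|_{X^{2/5}}+\sum_{j=0}^2\sup_x\|\partial_x^jw(\cdot,x)\|_{H^{(2-j)/5}}\le C\bigl(\|u_0\|+\|f\|_{L^1L^2}\bigr).$$
The last sum controls $\sup_RN_R(w)$, and $N_R(w)\to0$ because $w\in L^2_tH^2_x$. Therefore
$$w+S\bigl(0,\mu-w(\cdot,0),\nu-w_x(\cdot,0),0\bigr)$$
is a solution that satisfies \eqref{lin1}. The proof of \eqref{lin3} is the same, with $w=\chi(t)\int_0^te^{-(t-s)L}F(s)\,ds$ estimated by (F2).
\end{proof}

\begin{proposition}\label{Ploc}
On any interval $[0,T']\subset[0,T]$, problem \eqref{sys} has at most one solution, and it belongs to $\widetilde Z_{T'}$. For each $M>0$ there is $\delta(M)>0$ such that a solution exists on $[0,\delta]$ whenever $\delta\le\delta(M)$ and
$$\|u_0\|+\|\mu\|_{H^{2/5}}+\|\nu\|_{H^{1/5}}+\|f\|_{L^1L^2}\le M.$$
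Two such solutions with the same boundary data satisfy
\begin{equation}\label{loclip}
\|u-\bar u\|_{Z_\delta}\le C\bigl(\|u_0-\bar u_0\|+\|f-\bar f\|_{L^1(0,\delta;L^2)}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $0<\delta\le T$ and $v,w\in Z_\delta$. Take extensions in $X^{2/5}$, multiply them by $1_{[0,\delta]}(t)$, and approximate the results in $X^{3/8}$ by Schwartz functions. The products of the approximations converge in $L^1(\R^2)$. By \eqref{small}, \eqref{bil} and \eqref{lin3}, problem \eqref{lin} with zero data, $f=0$ and $G=-vw/2$ thus has a solution $\mathcal B(v,w)$ on $[0,\delta]$, and
$$\|\mathcal B(v,w)\|_{\widetilde Z_\delta}\le C\delta^{1/20}\|v\|_{Z_\delta}\|w\|_{Z_\delta}.$$
By linear uniqueness, $\mathcal B$ is bilinear and symmetric, and $u\in Z_\delta$ solves \eqref{sys} if and only if
$$u=S(u_0,\mu,\nu,f)+\mathcal B(u,u).$$
In particular, solutions belong to $\widetilde Z_\delta$. The contraction principle gives existence and \eqref{loclip}.

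Two solutions with the same data satisfy $u-\bar u=\mathcal B(u+\bar u,u-\bar u)$. They therefore agree on an interval whose length depends only on their norms in $Z_{T'}$. Repeating this argument gives uniqueness on $[0,T']$.
\end{proof}

\section{Key lemmas}\label{S3}
From now on $z=S(0,\mu,\nu,0)$. By Proposition \ref{Plin},
\begin{equation}\label{z}
\max_{[0,T]}\|z(t)\|+\|z\|_{L^2(0,T;H^2)}\le C\bigl(\|\mu\|_{H^{2/5}}+\|\nu\|_{H^{1/5}}\bigr)\le Cc_*.
\end{equation}
All our a priori estimates come from the next lemma, with different choices of $U$.

\begin{lemma}\label{Len}
Let $u$ solve \eqref{sys} on $[0,T']$. Let $U\in C([0,T'];L^2)\cap L^2(0,T';H^2)$ solve \eqref{lin} with the same boundary data, any initial value, $G=0$ and a source $f_U\in L^1(0,T';L^2)$. Put $v=u-U$, and suppose that $|\ip{f-f_U}v|\le k\|v\|$ almost everywhere, where $0\le k\in L^1(0,T')$. Then, for $t\in[0,T']$,
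\begin{equation}\label{en}
\|v(t)\|\le\|v(0)\|+\int_0^t\Bigl(k+\|UU_x\|+\frac12\|U_x\|_{L^\infty}\|v\|\Bigr)ds .
\end{equation}
\end{lemma}

\begin{proof}
Since $u\in\widetilde Z_{T'}$, we have $N_R(v)\to0$, and $F=f-f_U-uu_x$ belongs to $L^1(0,T';L^2(0,R))$ for every $R$. For $\zeta\in\J$ with bounded support,
$$\frac d{dt}\ip v\zeta=\ip v{L\zeta}+\ip F\zeta .$$
Mollify in time. Then $Lv^\varepsilon=F^\varepsilon-v^\varepsilon_t$, so $v^\varepsilon(t)\in H^5(0,R)$ for every $R$, and \eqref{green} gives $v^\varepsilon(t,0)=v^\varepsilon_x(t,0)=0$. In the limit, $v(t,0)=0$ for almost every $t$.

Let $\rho_R(x)=\rho(x/R)$, where $\rho$ is smooth, $0\le\rho\le1$, $\rho=1$ on $[0,1]$ and $\rho=0$ on $[2,\infty)$. Multiply the equation for $v^\varepsilon$ by $2\rho_Rv^\varepsilon$, use \eqref{kato}, integrate in time and let $\varepsilon\to0$. Using the continuity of $v$ at the endpoints, we get
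$$\int\rho_Rv(t)^2dx\le\|v(0)\|^2+2\int_0^t\ip F{\rho_Rv}\,ds+CN_{2R}(v)^2 .$$
Now $uu_x=UU_x+(Uv)_x+vv_x$, and
$$2\ip{(Uv)_x+vv_x}{\rho_Rv}=\int\rho_RU_xv^2\,dx-\int\rho_R'\Bigl(Uv^2+\frac23v^3\Bigr)dx .$$
The last integral is bounded by $CR^{-1}\|v\|^2(\|U\|_{H^1}+\|v\|_{H^1(0,2R)})$, so its time integral is $O(R^{-1/2})$. Letting $R\to\infty$ gives
$$\|v(t)\|^2\le\|v(0)\|^2+2\int_0^tk_1\|v\|\,ds,$$
where $k_1$ is the integrand in \eqref{en}. Let $E(t)$ be the right-hand side plus $\eta>0$. Then $(\sqrt E)'\le k_1$, and \eqref{en} follows as $\eta\to0$.
\end{proof}

\begin{lemma}\label{Lglob}
Fix $u_0,\mu,\nu$. For every $f\in L^1(0,T;L^2)$, problem \eqref{sys} has a solution on $[0,T]$. If $f,\bar f$ have norm at most $M$ in $L^1(0,T;L^2)$, the corresponding solutions satisfy
$$\|u(t)\|\le C_M,\qquad\|u(t)-\bar u(t)\|\le C_M\int_0^t\|f-\bar f\|\,ds,\qquad t\in[0,T].$$
\end{lemma}

\begin{proof}
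Lemma \ref{Len} with $U=z$ and $k=\|f\|$, together with \eqref{z} and Gronwall's inequality, bounds $\|u(t)\|$ on any interval of existence. By (F1), the boundary data restricted to $(t_0,T)$, translated and extended by zero, have norms bounded uniformly in $t_0$. Also by (F1), solutions on adjacent intervals can be joined. Proposition \ref{Ploc} can thus be iterated with a fixed step. Iterating \eqref{loclip} up to time $t$ gives the second inequality.
\end{proof}

We now turn to the control problem. For $w\in L^2(\R^+)$ and $y\ge0$ put
$$\Phi(w)=-\ip w{L\omega}-\frac12\ip{w^2}{\omega'},\qquad q(y)=\ell y+\frac m2y^2,\qquad d=\varphi'-\omega'''(0)\nu+\omega''''(0)\mu .$$
Then $\Phi$ is Lipschitz on bounded sets, $|\Phi(w)|\le q(\|w\|)$, and $\|d\|_{L^1}\le Cc_*$. Take $\zeta=\omega$ in \eqref{weak} and recall that $\varphi(0)=\ip{u_0}\omega$. We see that a solution of \eqref{sys} with $f=f_0g$ satisfies \eqref{over} if and only if
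\begin{equation}\label{feed}
g_1(t)f_0(t)=d(t)+\Phi(u(t))\quad\text{for almost every }t.
\end{equation}

\begin{lemma}\label{Lred}
Let $g$ be admissible and $0<T_0\le T$. The control problem has at most one solution on $[0,T_0]$. Suppose there is $B$ such that every solution on every interval $[0,T']\subset[0,T_0]$ satisfies $\|u(t)\|\le B$. Then there is a solution on $[0,T_0]$.
\end{lemma}

\begin{proof}
By \eqref{feed} and Lemma \ref{Lglob}, two controls satisfy $|f_0-\bar f_0|(t)\le C\int_0^t|f_0-\bar f_0|\,ds$. Hence they coincide, and so do the states.

For existence, choose $M>q(\max\{B,\|u_0\|\})$ and let $\Phi_M=\max\{-M,\min\{M,\Phi\}\}$. On the closed set of $f_0\in L^1(0,T_0)$ with $|g_1f_0-d|\le M$ almost everywhere, define
$$\mathcal Af_0=\frac{d+\Phi_M(u)}{g_1},$$
where $u$ solves \eqref{sys} with $f=f_0g$. The map $\mathcal A$ sends this set into itself, and by Lemma \ref{Lglob}
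$$|\mathcal Af_0-\mathcal A\bar f_0|(t)\le C\int_0^t|f_0-\bar f_0|\,ds .$$
It is therefore a contraction for the norm $\|e^{-2Ct}f_0\|_{L^1}$.

For the fixed point, $|\Phi(u(t))|$ is continuous and is less than $M$ at $t=0$. Suppose that it first reaches $M$ at a time $T'\le T_0$. Then \eqref{feed} holds on $[0,T']$, so $|\Phi(u(T'))|\le q(B)<M$, a contradiction. Thus \eqref{feed} holds on $[0,T_0]$.
\end{proof}

\begin{lemma}\label{Lric}
Let $k_1,k_2\in L^1(0,T_0)$ be nonnegative and let $Y_0\ge0$. Suppose that a continuous function $Y\ge0$ on $[0,T']\subset[0,T_0]$ satisfies
$$Y(t)\le Y_0+\int_0^t\bigl(k_1Y+k_2\,q(Y)\bigr)ds .$$
Put $D_0=Y_0\exp\int_0^{T_0}k_1$ and $K=\int_0^{T_0}k_2$. If $D_0<\gamma(K)$, then $Y$ is bounded by a constant that depends only on $D_0,K,\ell,m$. If $K=0$, then $Y\le D_0$.
\end{lemma}

\begin{proof}
If $Y_0=0$, then $Y=0$ by Gronwall's inequality. Otherwise, let $V(t)$ be the right-hand side multiplied by $\exp\int_t^{T_0}k_1$. Then $Y\le V$ and $V(0)=D_0$. Since $q$ is increasing and $sq(y)\le q(sy)$ for $s\ge1$, we have $V'\le k_2q(V)$. Hence
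$$\int_{D_0}^{V(t)}\frac{dy}{q(y)}\le K=\int_{\gamma(K)}^\infty\frac{dy}{q(y)}<\int_{D_0}^\infty\frac{dy}{q(y)},$$
and both assertions follow.
\end{proof}

The last two lemmas provide the singular solutions. Let $\D=C_c^\infty(\R^+)\cap\omega^\perp$, which is dense in $\omega^\perp$.

\begin{lemma}\label{Lh}
We have $m>0$, $\ell>0$ and $L\omega\in\omega^\perp$. For each $m'\in(0,m)$ there are $h\in\D$ and $\sigma\in\{-1,1\}$ such that
$$\|h\|=1,\qquad\sigma\ip h{L\omega}>0,\qquad\sigma\ip{h^2}{\omega'}>m'.$$
\end{lemma}

\begin{proof}
Clearly $m>0$, and \eqref{green} gives $\ip{L\omega}\omega=0$. The roots of $r(\alpha+\beta r^2-r^4)$ are symmetric about $0$, so at most two of them, counted with multiplicity, have negative real part. If $L\omega=0$, then $\omega\in L^2$ solves a linear equation of order at most two. Since $\omega(0)=\omega'(0)=0$, this forces $\omega=0$. Hence $\ell>0$.

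Choose $\sigma$ and an open interval $I\subset\R^+$ on which $\sigma\omega'>m'$. Any unit vector $h\in C_c^\infty(I)\cap\omega^\perp$ satisfies the last inequality. By density, $\ip\cdot{L\omega}$ does not vanish identically on $\D$. A small perturbation in $\D$, followed by normalization, thus makes $\ip h{L\omega}\ne0$. It remains to replace $h$ by $-h$ if necessary.
\end{proof}

\begin{lemma}\label{Lpath}
Let $\Gamma$ be a $C^1$ path, defined on $[s_0,\infty)$, in a finite-dimensional subspace of $\D$. Assume that $\Phi(\Gamma(s))$ never vanishes, and that $\Gamma(s)=sh$ for large $s$, where $\ip{h^2}{\omega'}\ne0$. If
$$K>\Lambda(\Gamma):=\int_{s_0}^\infty\frac{\|\partial_s\Gamma(s)\|}{|\Phi(\Gamma(s))|}\,ds,$$
then $\gamma^*(K)\le\|\Gamma(s_0)\|$, for every $T>0$.
\end{lemma}

\begin{proof}
For small $\varepsilon>0$ define $s(t)$ by
$$t=\varepsilon\int_{s_0}^{s(t)}\frac{ds}{|\Phi(\Gamma(s))|}.$$
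Since $|\Phi(sh)|$ grows like $s^2$, the function $s(t)$ tends to infinity at a finite time $T_\varepsilon=O(\varepsilon)$. On $[0,T_\varepsilon)$ set
$$u=\Gamma(s(t)),\qquad f_0=\Phi(u),\qquad g=\frac{u_t+Lu+uu_x}{\Phi(u)}=\pm\frac1\varepsilon\,\partial_s\Gamma(s(t))+E(s(t)),$$
where the sign is that of $\Phi(\Gamma)$, and $E=(L\Gamma+\Gamma\Gamma_x)/\Phi(\Gamma)$.

The function $E$ is independent of $\varepsilon$, is continuous with values in $L^2$, and tends to $-2hh'/\ip{h^2}{\omega'}$ as $s\to\infty$. Integration by parts gives $\ip E\omega=1$. Thus $g$ extends continuously to $t=T_\varepsilon$, we have $g_1=1$, and
$$\int_0^{T_\varepsilon}\kappa\,dt\le\Lambda(\Gamma)+T_\varepsilon\sup_s\|E(s)\|=\Lambda(\Gamma)+O(\varepsilon).$$
On $[T_\varepsilon,T_\varepsilon+\varepsilon^2]$ let $g$ pass affinely from $g(T_\varepsilon)$ to $\omega/\|\omega\|^2$, and keep it constant afterwards. Since $\|g(T_\varepsilon)\|=O(1/\varepsilon)$, this adds $O(\varepsilon)$ to $\int\kappa$. For small $\varepsilon$ we obtain an admissible profile on $[0,T]$ with $K(g)\le K$.

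The pair $(u,f_0)$ solves the control problem with $u_0=\Gamma(s_0)$ and $\mu=\nu=\varphi=0$ on every $[0,T']$ with $T'<T_\varepsilon$. Moreover $\|u(t)\|\to\infty$ as $t\to T_\varepsilon<T$. By uniqueness, there is no solution on $[0,T]$.
\end{proof}

\section{Control results}\label{S4}

\subsection{Solvability on the whole interval}

\begin{proof}[Proof of Theorem \ref{main1}]
Here $C$ depends only on $T,\alpha,\beta,\omega$. Put
$$e=\frac\omega{\|\omega\|^2},\qquad\psi=\varphi-\ip z\omega,\qquad U=z+\psi e .$$
By \eqref{weak}, $\psi\in W^{1,1}(0,T)$. Since $e\in\J$, the function $U$ solves \eqref{lin} with boundary data $\mu,\nu$ and source $f_U=\psi'e+\psi Le$. By \eqref{z},
\begin{equation}\label{U}
\max_{[0,T]}|\psi|+\max_{[0,T]}\|U\|+\|U\|_{L^2(0,T;H^2)}\le Cc .
\end{equation}

Let $(u,f_0)$ solve the control problem on $[0,T']$, and put $v=u-U$. Since $\ip U\omega=\varphi$, we have $v(t)\in\omega^\perp$ and $v(0)=\Pi u_0$. Consequently
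$$\ip{f_0g-f_U}v=f_0\ip{\Pi g}v-\psi\ip{Le}v .$$
Let $Y(t)=\|v(t)\|+\max_{[0,T]}\|U\|$, so that $\|u(t)\|\le Y(t)$. By \eqref{feed},
$$|f_0|\,\|\Pi g\|=\kappa\,|d+\Phi(u)|\le\kappa\bigl(|d|+q(Y)\bigr).$$
Apply Lemma \ref{Len} with $k=\kappa(|d|+q(Y))+|\psi|\,\|Le\|$. Using \eqref{U}, we obtain
$$Y(t)\le Y_0+\int_0^t\Bigl(\frac12\|U_x\|_{L^\infty}Y+\kappa\,q(Y)\Bigr)ds,\qquad Y_0=\|u_0\|+C(1+\max\kappa)c+Cc^2 .$$
Since $\int_0^T\|U_x\|_{L^\infty}dt\le Cc$, a suitable choice of $C_0$ gives
$$Y_0\exp\Bigl(\frac12\int_0^T\|U_x\|_{L^\infty}dt\Bigr)\le D<\gamma(K(g)).$$
Lemma \ref{Lric} bounds $\|u(t)\|$ independently of $T'$, and the bound is $D$ when $K(g)=0$. Lemma \ref{Lred} now gives a unique solution on $[0,T]$.

Finally, $\Phi(u(t))$ and $1/g_1(t)$ are continuous. By \eqref{feed}, $f_0\in L^p(0,T)$ whenever $d\in L^p(0,T)$.
\end{proof}

\subsection{Optimality of the threshold}

\begin{proof}[Proof of Theorem \ref{main2}]
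The lower bound is Theorem \ref{main1} with $c=0$, since $\gamma$ is decreasing. We prove the two upper bounds separately.

\smallskip
\textbf{Step 1.} \emph{The bound $2/(mK)$.} Let $m'\in(0,m)$, and take $h,\sigma$ from Lemma \ref{Lh}. Then $-\sigma\Phi(sh)\ge m's^2/2$ for $s>0$. The ray $\Gamma(s)=sh$, $s\ge r>0$, therefore has $\Lambda(\Gamma)\le2/(m'r)$. By Lemma \ref{Lpath}, $\gamma^*(K)\le r$ for every $r>2/(m'K)$. Letting $m'\to m$ gives $\gamma^*(K)\le2/(mK)$. In particular,
\begin{equation}\label{ratio}
1\le\frac{\gamma^*(K)}{\gamma(K)}\le\frac{e^{\ell K}-1}{\ell K},
\end{equation}
which proves the assertion about $K\to0$.

\smallskip
\textbf{Step 2.} \emph{The bound $C_1\gamma(K)$.} Fix $h,\sigma$ from Lemma \ref{Lh} with $m'=m/2$, and put
$$b=\min\{\ell/2,\ \sigma\ip h{L\omega}\},\qquad s_1=b/m .$$
Let $\ell'\in(\ell/2,\ell)$. Since $L\omega\in\omega^\perp$, there is a unit vector $h_0\in\D$ with $\sigma\ip{h_0}{L\omega}\ge\ell'$. For $0<r<s_1$ consider the path formed by the following three pieces.
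\begin{itemize}
\item The segment from $rh_0$ to $s_1h_0$. On it $-\sigma\Phi(sh_0)\ge\ell's-ms^2/2>0$. Since $ms_1\le\ell'$, its contribution to $\Lambda$ is at most
$$\int_r^{s_1}\frac{ds}{s(\ell'-ms/2)}\le\frac1{\ell'}\log\frac{2s_1}r .$$
\item The segment from $s_1h_0$ to $s_1h$. On it $-\sigma\Phi\ge bs_1-ms_1^2/2=bs_1/2$. Its length is at most $2s_1$, so it contributes at most $4/b$.
\item The ray $sh$, $s\ge s_1$. On it $-\sigma\Phi\ge ms^2/4$, so it contributes at most $4/b$.
\end{itemize}
Parametrize this path in a $C^1$ way, with zero speed at the two corners; this does not change $\Lambda$. Apply Lemma \ref{Lpath} with $\ell'$ close to $\ell$. We find that $\gamma^*(K)\le r$ whenever
$$0<r<s_1\qquad\text{and}\qquad K>\frac1\ell\log\frac{2s_1}r+\frac8b .$$
Hence $\gamma^*(K)\le2s_1e^{8\ell/b}e^{-\ell K}$ for all $K>K_0:=\ell^{-1}\log2+8/b$. Since $\gamma(K)\ge(2\ell/m)e^{-\ell K}$, the ratio $\gamma^*/\gamma$ is bounded for $K>K_0$. For $K\le K_0$ it is bounded by \eqref{ratio}. None of these constants depends on $T$.
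\end{proof}

\subsection{Optimal time for the integral condition}

\begin{proof}[Proof of Theorem \ref{main3}]
(i) If $\|u_0\|+c_*=0$, the zero pair is a solution on $[0,T]$. Otherwise, let $(u,f_0)$ be a solution on $[0,T']\subset[0,T_0]$, and put $Y=\|u-z\|+\max_{[0,T]}\|z\|$. By \eqref{feed}, Lemma \ref{Len} applies with $U=z$ and $k=M(|d|+q(Y))$. By \eqref{z} and $c_*\le M$, the integral inequality of Lemma \ref{Lric} then holds with $k_2=M$ and
$$D_0\le C_M(\|u_0\|+c_*),\qquad C_M=C_M(T,\alpha,\beta,\omega).$$
We have $D_0<\gamma(MT_0)$ as soon as
$$\ell MT_0<\log\Bigl(1+\frac{2\ell}{mC_M(\|u_0\|+c_*)}\Bigr).$$
This holds when $c_0$ is small enough, because $\log(1+\eta y)\ge\min\{1,\eta\}\log(1+y)$ for $\eta,y>0$. Lemmas \ref{Lric} and \ref{Lred} complete the proof of (i).

\smallskip
(ii) \textbf{Step 1.} \emph{The profiles.} Take $h,\sigma$ from Lemma \ref{Lh} with $m'=m/2$. By continuity there are $\theta\in(0,1/4)$ and $b>0$ such that $\sigma\ip w{L\omega}\ge b$ and $\sigma\ip{w^2}{\omega'}\ge2b$ whenever $\|w-h\|\le5\theta$. Hence
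\begin{equation}\label{cone}
-\sigma\Phi(w)\ge b(a+a^2)\qquad\text{if }a>0\text{ and }\|w-ah\|\le5\theta a .
\end{equation}
With $\varepsilon>0$ to be fixed below, let
$$\mathcal G=\bigl\{g\in H^5(\R^+)\cap H_0^2(\R^+):\ \|g-h\|_{H^5}<\theta,\quad0<-\sigma\ip g\omega<\varepsilon\bigr\}.$$
This set is open, and it contains $h-\sigma s\omega$ for small $s>0$.

\smallskip
\textbf{Step 2.} \emph{An invariant cone.} Let $g\in\mathcal G$, and let $(u,f_0)$ be a solution on $[0,T']$ with data as in the statement. Define
$$a(t)=a_0+\int_0^tf_0\,ds,\qquad U=z+ag,\qquad v=u-U,\qquad Y=\|v\|+\max_{[0,T]}\|z\| .$$
Then $Y(0)\le2\theta a_0+Cc_*<4\theta a_0$ if $C_3$ is large. Consider an interval $[0,t]$ on which $a>0$ and $Y\le4\theta a$. There $\|u-ah\|\le Y+a\|g-h\|\le5\theta a$. Since $-\sigma g_1=|g_1|$, \eqref{feed} and \eqref{cone} give $|g_1|a'\ge b(a+a^2)-|d|$. Thus
\begin{equation}\label{alow}
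a(t)\ge a_0-\frac{Cc_*}{|g_1|}+\frac b{|g_1|}\int_0^t(a+a^2)\,ds .
\end{equation}

On the other hand, $U$ solves \eqref{lin} with boundary data $\mu,\nu$ and source $f_U=f_0g+aLg$. The control cancels in $f-f_U=-aLg$, so Lemma \ref{Len} applies with $k=a\|Lg\|$. Since $\|v\|\le a$ and $\|g\|_{H^5}\le\|h\|_{H^5}+1$, the integrand in \eqref{en} is at most $A(a+a^2+\|z\|_{H^2}^2)$, where $A$ depends only on $h,\alpha,\beta$. By \eqref{z},
\begin{equation}\label{Yup}
Y(t)\le2\theta a_0+C(c_*+c_*^2)+A\int_0^t(a+a^2)\,ds .
\end{equation}

Now fix $\varepsilon=4\theta b/A$, so that $4\theta b/|g_1|>A$. If $C_3$ is large enough, \eqref{alow} and \eqref{Yup} yield
\begin{equation}\label{boot}
4\theta a(t)-Y(t)\ge\theta a_0,\qquad a(t)\ge W(t):=\frac{a_0}2+\frac b{|g_1|}\int_0^t(a+a^2)\,ds .
\end{equation}
These inequalities strictly improve the assumptions $a>0$ and $Y\le4\theta a$. By continuity, they hold on all of $[0,T']$.

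\smallskip
\textbf{Step 3.} \emph{The lifespan.} By \eqref{boot}, $W'\ge b(W+W^2)/|g_1|$. Therefore
$$\frac{bT'}{|g_1|}<\int_{a_0/2}^\infty\frac{dy}{y+y^2}=\log\Bigl(1+\frac2{a_0}\Bigr)\le2\log\Bigl(1+\frac1{a_0}\Bigr).$$
This proves (ii) with $C_2=2\varepsilon/b$.
\end{proof}

\subsection{Exact controllability of the mass}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $0<\delta<T$, and take $f_0=0$ on $[0,T-\delta]$. Lemma \ref{Len} with $U=0$ gives $\|u(T-\delta)\|\le\|u_0\|$. On $[T-\delta,T]$ let $\varphi$ be the affine function that goes from $\ip{u(T-\delta)}\omega$ to $\ip{u_T}\omega$. Extend $\varphi$ and $g$ as constants in time to $[T-\delta,2T-\delta]$. Then
$$\|\varphi'\|_{L^1}\le\|\omega\|\bigl(\|u_0\|+\|u_T\|\bigr).$$
By Theorem \ref{main3}(i), the control problem starting at $T-\delta$ is solvable for a time that is bounded below independently of $\delta$. Choose $\delta$ smaller than this bound. Then $\ip{u(T)}\omega=\varphi(T)=\ip{u_T}\omega$, and $f_0$ is bounded by \eqref{feed}.
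\end{proof}

\section{Further comments}\label{S5}

\subsection{Comments about the main results}
\begin{itemize}
\item In the last assertion of Theorem \ref{main1}, collinearity cannot in general be replaced by a uniformly small angle between $g(t)$ and $\omega$. Take $0\ne h\in C_c^\infty(\R^+)$ and $\omega=hh'$, so that $\ip h\omega=0$. For $\varepsilon>0$ and $a_0>1/(\varepsilon T)$, put
$$a(t)=\frac{a_0}{1-\varepsilon a_0t},\qquad u=ah,\qquad f_0=a^2,\qquad g=\omega+\varepsilon h+\Bigl(\frac1{a_0}-\varepsilon t\Bigr)_+Lh .$$
Since $a'=\varepsilon a^2$, this pair solves the control problem with $\mu=\nu=\varphi=0$ until it blows up at the time $1/(\varepsilon a_0)<T$. Yet $\max_t\|g(t)-\omega\|\le\varepsilon\|h\|+\|Lh\|/a_0$ can be made arbitrarily small.

\item The integrability of the control in Theorem \ref{main1} is exact. By \eqref{feed}, $f_0-d/g_1$ is continuous, so $f_0\in L^p$ if and only if $d\in L^p$.

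\item We have treated only the right half-line. Step 2 in the proof of Proposition \ref{Plin} uses the fact that both boundary modes decay in $x$ at the rate $|\lambda|^{1/5}$. On the left half-line there is a third mode, which is oscillatory, and that step would have to be changed.
\end{itemize}

\subsection{An open question}
Theorem \ref{main2} determines the worst case among the profiles with $K(g)\le K$. It does not decide what happens for each individual profile. Among time-independent profiles, the problem is solvable for all data and all $T$ when $g$ is a nonzero multiple of $\omega$, and it is not when $g\in\mathcal G$.

\medskip
\noindent\textbf{Question:} \textit{Is there a time-independent admissible profile, not proportional to $\omega$, for which the control problem is solvable for all data and all $T$?}

\end{document}
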